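# Pruning the Normal Automaton to a Nonblocking Supervisor Is NEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremal relatively observable sublanguage is computed by refining a specification generator into a *normal automaton* and then pruning it. We ask how far this approach can be improved. Given a plant and an $n$-state specification generator, we prove that it is NEXPTIME-complete to decide whether some pruning marks a nonempty controllable and observable language. The hardness comes with a large gap. For each fixed $0<\varepsilon<1$, it is NEXPTIME-hard to distinguish instances where such a pruning exists from instances where every generator of such a language is more than $2^{n^{1-\varepsilon}}$ times larger than the whole normal automaton. This holds for solvable instances with six events and a minimal specification generator, even when the projection is an observer. We also show that, under the observer property, the supremal relatively observable sublanguage can require $2^{n-3}$ states.

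## I. Introduction

Under partial observation, the behaviors that a nonblocking supervisor can enforce are the nonempty controllable and observable sublanguages of the specification [2], [3]. We call them *solutions*. Since a greatest solution need not exist, observability is often replaced by a stronger property that has a supremal element.

Several methods of this kind follow one plan. They first refine the specification generator so that each state determines the current uncertainty set. They then prune this *normal automaton* by deleting transitions and states and by removing marks. Cho and Marcus [4] follow the plan for normality, and Takai and Ushio [5] for a weaker, state-based condition. Cai, Zhang and Wonham [1] follow it for relative observability, with a finer deletion rule that spares transitions discarded by normality. Later work gave a single-exponential algorithm for relative observability [6] and a language-based one [7].

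Can the deletion rule be refined until it finds a solution whenever the normal automaton contains one? There is reason to expect so. If the output need not be a pruning, Yin and Lafortune [8] solve the safe nonblocking synthesis problem completely in exponential time.

We prove that the restricted problem is NEXPTIME-complete, even with a large gap (Theorem 1). Hence, unless EXPTIME = NEXPTIME, every exponential-time method fails on some instance whose normal automaton contains a solution. Either it returns no solution, or it returns one more than $2^{n^{1-\varepsilon}}$ times larger than the normal automaton. Here $n$ is the state size of the specification generator before normalization, and $0<\varepsilon<1$ is fixed. The conclusion does not depend on which observability condition the method uses. One unobservable controllable event suffices.

The hard instances have the observer property, which is proposed in [1, Sec. III-D] as a guarantee of polynomial complexity. A separate example (Proposition 3) shows that this guarantee fails for the supremal relatively observable sublanguage itself.

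The closest earlier lower bounds that we know concern different problems. Tsitsiklis [9] proved intractability results for synthesis under partial observation. Su and Wonham [10] proved that minimal supervisor reduction is NP-hard. Jirásková and Masopust [11] determined the worst-case size of normal automata. In partially observed planning, finding memoryless policies is NP-hard [12], and NEXPTIME-completeness arises with succinctly encoded models [13] or with two agents [14]. Our problem has one supervisor and explicitly listed generators.

From that planning literature we borrow the idea that a controller which forgets the context of a question must answer it consistently. The size gap uses probabilistically checkable proofs for NEXPTIME [15], [16], together with the pairwise consistency test of Feige et al. [17].

Section II defines the pruning problem. Section III proves the main lower bound, Section IV treats the observer property, and Section V concludes.

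## II. The Pruning Problem

### A. Setting

Generators are deterministic, with partial transition functions, and $|\mathbf R|$ denotes the number of states of a generator $\mathbf R$. Let $\mathbf G$ be a nonblocking plant over $\Sigma$, with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. Let $\Sigma_u$ be the uncontrollable events, $\Sigma_o$ the observable events, and $P:\Sigma^*\to\Sigma_o^*$ the natural projection. An overbar denotes prefix closure.

A language $S\subseteq L_m(\mathbf G)$ is *controllable* if $\overline S\Sigma_u\cap L(\mathbf G)\subseteq\overline S$. For $S\subseteq C\subseteq L_m(\mathbf G)$, it is *$\overline C$-observable* [1] if, whenever $Ps=Ps'$ and $\sigma\in\Sigma$,

$$s\sigma\in\overline S,\quad s'\in\overline C,\quad s'\sigma\in L(\mathbf G)\ \Longrightarrow\ s'\sigma\in\overline S, \tag{1}$$

$$s\in S,\quad s'\in\overline C\cap L_m(\mathbf G)\ \Longrightarrow\ s'\in S. \tag{2}$$

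It is *observable* if this holds with $C=S$. The supremal $\overline K$-observable sublanguage of $K$ is written $\sup\mathcal O(K)$.

An *instance* consists of $\mathbf G$, $\Sigma_u$, $\Sigma_o$, and a trim generator $\mathbf K=(Y,\Sigma,\eta,y_0,Y_m)$ marking a language $K\subseteq L_m(\mathbf G)$. Put $n=|Y|$. As in Assumption 1 of [1], strings reaching the same state of $\mathbf K$ must reach the same state of $\mathbf G$. A *solution* is a nonempty controllable and observable sublanguage of $K$.

The *uncertainty set* of $w\in\Sigma_o^*$ is
$$U(w)=\{\eta(y_0,s)\mid s\in\overline K,\ Ps=w\}.$$
The *normal automaton* $\mathbf H$ is the reachable product of $\mathbf K$ with its subset construction. A string $s\in\overline K$ leads in $\mathbf H$ to $(\eta(y_0,s),U(Ps))$, and this state is marked exactly when $s\in K$. Thus $|\mathbf H|\le n2^n$.

**Definition 1.** A *pruning* is a generator obtained from $\mathbf H$ by deleting states, deleting transitions, and unmarking states. The *pruning problem* asks, for a given instance, whether some pruning marks a solution.

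Algorithm 1 of [1], applied to $\mathbf H$, returns a pruning that marks $\sup\mathcal O(K)$.

**Proposition 1.** Whether a generator $\mathbf R$ marks a solution is decidable in time polynomial in the sizes of $\mathbf R$ and the instance. Consequently the pruning problem is in NEXPTIME.

*Proof.* Trim $\mathbf R$. Check nonemptiness, inclusion in $K$, and controllability by the usual product constructions. As in [9], a graph search finds all pairs of states of $\mathbf R\|\mathbf G$ reached by strings with equal projections. Check (1) and (2), with $C=S=L_m(\mathbf R)$, on these pairs. For the second claim, construct $\mathbf H$, guess a pruning, and test it. $\square$

### B. Specifications that are already normal

The following simple reduction shows the mechanism that we later amplify. Call $\mathbf K$ *normal* if strings reaching the same state have the same uncertainty set (Assumption 2 of [1]). Then $\mathbf H$ is isomorphic to $\mathbf K$.

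**Proposition 2.** For normal $\mathbf K$, with the alphabet part of the input, the pruning problem is NP-complete.

*Proof.* Membership follows from Proposition 1. For hardness, take a CNF formula with nonempty clauses. Write its literals as pairs $(x,v)$, where $x$ is a variable and $v\in\{0,1\}$. For every clause $D$ and literal $(x,v)\in D$, give $\mathbf K$ the transitions
$$y_0\xrightarrow{u_D}y_D\xrightarrow{c_{x,v}}y_{x,v}.$$
For every variable $x$ of the formula and both values $v$, add
$$y_{x,v}\xrightarrow{\tau}y_{x,1-v},\qquad y_{x,v}\xrightarrow{\beta}y_x\xrightarrow{c_0,\,c_1}y_f .$$
Only $y_f$ is marked. The plant has one more marked state $\bot$, entered from $y_{x,v}$ by $c_{1-v}$. The unobservable events are $\beta,\tau$, and the uncontrollable events are $\beta$ and the $u_D$.

The uncertainty sets $\{y_0\}$, $\{y_D\}$, $\{y_{x,0},y_{x,1},y_x\}$, $\{y_f\}$ partition the states. So $\mathbf K$ is normal.

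Given a satisfying assignment, delete all $\tau$-transitions and all transitions $c_{x,v}$ of false literals. At $y_x$, keep only the $c_v$ for which $(x,v)$ is true. The result marks a solution.

Conversely, let a trim pruning mark a solution $S$. It retains every $y_D$ by controllability, and hence a literal state for every clause. Suppose it retains both $y_{x,0}$ and $y_{x,1}$. Then it retains both their $\beta$-transitions, and some $c_v$ at $y_x$. If $s\in\overline S$ reaches $y_{x,1-v}$, then $s\beta c_v\in\overline S$. By (1), $sc_v\in\overline S$, although $sc_v$ reaches $\bot$. So the retained literals are consistent and satisfy the formula. $\square$

## III. A Gap Theorem for Pruning

**Theorem 1.** Let $X\in\mathrm{NEXPTIME}$ and $0<\varepsilon<1$. There is a polynomial-time map from words $x$ to instances such that:

(a) if $x\in X$, some pruning of $\mathbf H$ marks a solution;

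(b) if $x\notin X$, every generator marking a solution has more than $2^{n^{1-\varepsilon}}|\mathbf H|$ states.

Every instance produced has a solution. Its alphabet has six events, exactly one of which is both controllable and unobservable. Moreover $K$ is controllable, $\mathbf K$ is its minimal generator, and $P$ is an $L_m(\mathbf K)$-observer.

Here $P$ is an *$L_m(\mathbf K)$-observer* if, whenever $s\in\overline K$ and $(Ps)w\in PK$, some $t$ satisfies $Pt=w$ and $st\in K$.

In the construction, the supervisor repeatedly answers questions about a purported proof that $x\in X$. In each round, one question and its answer are singled out, and the supervisor must repeat both $k$ rounds later. The uncertainty set retains the questions but loses the answers. If a correct proof exists, the answers can be recomputed from the questions. Otherwise, remembering the answers costs a constant factor in state size for each of the $k$ rounds.

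### A. Blocks and plays

We use one published result.

**Fact** ([15]; see [16, Thm. 11.8] for a stronger form). For $X\in\mathrm{NEXPTIME}$ there are polynomials $p,q\ge1$ in $|x|$ and a polynomial-time *verifier* with the following behavior. From $x$ and $\rho\in\{0,1\}^p$ it computes addresses $i_1(\rho),\dots,i_q(\rho)$. Given also $b\in\{0,1\}^q$, it accepts or rejects $(\rho,b)$. For a map $\pi$ from addresses to bits, write $\pi[\rho]=\pi(i_1(\rho))\cdots\pi(i_q(\rho))$. Then:

- (Y) If $x\in X$, there is a $\pi$ such that $(\rho,\pi[\rho])$ is accepted for all $\rho$.
- (N) If $x\notin X$, then for every $\pi$, the pair $(\rho,\pi[\rho])$ is accepted for at most $2^{p-1}$ values of $\rho$.

Fix $x$ and an integer $k\ge1$. Call $(b_0,b_1)$ *good for* $(\rho_0,\rho_1)$ if two conditions hold:

- both $(\rho_0,b_0)$ and $(\rho_1,b_1)$ are accepted;
- bit $l$ of $b_0$ equals bit $l'$ of $b_1$ whenever $i_l(\rho_0)=i_{l'}(\rho_1)$.

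For bits $j,e$, define
$$F(\rho_0,\rho_1,b_0,b_1,j,e)=\begin{cases}(\rho_j,b_j)&\text{if $(b_0,b_1)$ is good for $(\rho_0,\rho_1)$,}\\(\rho_j,e^q)&\text{otherwise.}\end{cases} \tag{3}$$
In polynomial time, construct a circuit for $F$ with fan-in at most two and with $p+q$ distinct output gates.

A *block* is a bit string made of the following fields, in order.

| Field | Content | Written by |
|---|---|---|
| questions | $\rho_0,\rho_1\in\{0,1\}^p$ | plant |
| answers | $b_0,b_1\in\{0,1\}^q$ | supervisor |
| selection | bits $j,e$ | plant |
| computation | one bit per non-output gate | supervisor |
| output | $\rho\in\{0,1\}^p$, then $b\in\{0,1\}^q$ | supervisor |
| echo | $\rho'\in\{0,1\}^p$, then $b'\in\{0,1\}^q$ | supervisor |

The block length $B$ is polynomial in $|x|$ and independent of $k$. Let $\varphi$ be a CNF formula saying that the computation and output fields hold the gate values determined by the first three fields. Four clauses per gate suffice, so $\varphi$ has at most $4B$ clauses.

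The plant writes a bit by an event $u_0$ or $u_1$, and the supervisor by $c_0$ or $c_1$. A *play* is a string of these events that spells a prefix of a sequence of blocks, with each bit written by the indicated party. A play is *valid* if:

- every complete block satisfies $\varphi$;
- for all $i\ge1$, every echo bit written in block $i+k$ equals the corresponding output bit of block $i$.

### B. The plant and the specification

Let
$$\Sigma=\{u_0,u_1,c_0,c_1,\beta,\tau\},\qquad\Sigma_o=\{u_0,u_1,c_0,c_1\},\qquad\Sigma_u=\{u_0,u_1,\beta\}.$$
The plant has a state $\bot$ without outgoing transitions, and four further parts.

*Spine.* The states $m_0,\dots,m_{B-1}$ form a cycle, and $m_0$ is initial. Both events allowed at position $t$ of a block lead from $m_{t-1}$ to $m_{t\bmod B}$.

*Probes.* A probe is a layered automaton that starts reading at a block boundary. Layer 0 consists of its start state, and every layer has at most two states. At each state outside its last layer, exactly the two observable events allowed at the next position of a play are defined. They lead to the next layer or to $\bot$. Unreachable states are omitted. There are three kinds of probe.

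1. For each clause of $\varphi$, a *checker* reads $B$ events and remembers whether the clause has been satisfied. The last event leads to its single final state if so, and to $\bot$ otherwise.
2. For each position $t<B$, a *recorder* reads $B-1$ events and remembers bit $t$ from layer $t$ onward.
3. For each output position, a *delay line* remembers the bit at that position in the first block it reads. It ends on reading the corresponding echo bit of its $(k+1)$th block. This last event leads to its single final state if the two bits agree, and to $\bot$ otherwise.

A path of $\beta$-transitions runs from $m_0$ through the start states of all probes. There is only one copy of each probe, and it can be entered at every block boundary.

*Decoys.* For each of the $q$ positions of the output part $b$, a decoy reads a block up to that position, using one state per layer. On reading the bit $v$ there, it enters the corresponding delay line, in the same layer, at the state that remembers $1-v$. Let $d_1,\dots,d_q$ be the start states of the decoys, and add
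$$m_0\xrightarrow{\tau}d_1\xrightarrow{\beta}d_2\xrightarrow{\beta}\cdots\xrightarrow{\beta}d_q .$$

*Chain.* Number the spine, probe and decoy states other than $m_0$ as $1,\dots,r$, giving $d_1$ the number $r$. Add states $g_1,\dots,g_r$, each with selfloops on all four observable events. Add a $\tau$-transition from state number $i$ to $g_i$, and add
$$g_r\xrightarrow{\tau}g_{r-1}\xrightarrow{\tau}\cdots\xrightarrow{\tau}g_1\xrightarrow{\tau}\bot .$$

All states except $m_1,\dots,m_{B-1}$ are marked. This defines a nonblocking plant $\mathbf G$. Deleting $\bot$ gives the trim generator $\mathbf K$, and $K=\overline K\cap L_m(\mathbf G)$.

There are at most $7B$ probes and decoys. Each has at most $1+2(k+1)B\le5kB$ states, and the chain at most doubles the total. A delay line alone has more than $k$ states. Hence
$$k\le n\le72kB^2. \tag{4}$$

**Lemma 1.** The instance has the following properties.

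(a) $K$ is controllable, $\mathbf K$ is minimal, and $P$ is an $L_m(\mathbf K)$-observer.

(b) No string in an observable sublanguage of $K$ contains $\tau$.

(c) Every $\tau$-free string of $L(\mathbf G)$ projects to a play. A play $w$ is invalid if and only if some $\tau$-free string that reaches $\bot$ projects to a prefix of $w$.

*Proof.* (a) Only the controllable events $c_0,c_1,\tau$ enter $\bot$, so $K$ is controllable.

For minimality, consider the largest number of consecutive $\tau$-events possible in $\mathbf K$ from a given state. It is $r+1$ at $m_0$, is $i$ at state number $i$, and is $i-1$ at $g_i$. Also, only the chain states allow all four observable events. So distinct states have distinct closed futures. Since $\mathbf K$ is trim, they have distinct marked futures.

Every state of $\mathbf K$ reaches a chain state unobservably, and every word of $\Sigma_o^*$ is accepted from there. This gives the observer property.

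(b) Let $S\subseteq K$ be observable, and suppose $s\tau\in\overline S$. Since $Ps=P(s\tau^i)$, induction with (1) puts every $s\tau^i\in L(\mathbf G)$ in $\overline S$. One of these strings reaches $\bot$, contradicting $\overline S\subseteq\overline K$.

(c) A $\tau$-free string follows the spine and may enter one probe at a block boundary, never to return. Every probe can be entered at every boundary. By construction, the transitions from probes into $\bot$ detect exactly the violations of validity. $\square$

### C. Uncertainty sets

**Lemma 2.** (a) $|\mathbf H|\le n\,2^{B+2}\,2^{pk}$.

(b) For a play $w$, the set $U(w)$ determines the incomplete block, possibly empty, at the end of $w$. If the next position lies in $\rho'$, then $U(w)$ also determines whether validity prescribes the next bit, and the prescribed value.

*Proof.* All chain states belong to every uncertainty set. If $w$ is not a play, then $U(w)$ contains nothing else. If $w$ is a play, then $U(w)$ also contains one spine state, and the states currently reached by probes and decoys started at the block boundaries of $w$.

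(a) Write a nonempty play as a sequence of complete blocks followed by a string $v$ with $1\le|v|\le B$. The string $v$ determines the spine state. It also determines the contribution of every probe or decoy started at the beginning of $v$ or later.

Checkers and recorders started earlier have ended. So have delay lines started more than $k$ blocks before $v$, whether entered directly or through a decoy.

Consider one of the at most $k$ remaining blocks before $v$. The contribution of its delay lines for $\rho$ is determined by that block's $\rho$, its distance from $v$, and $v$ itself. For a bit of $b$, the delay line and its decoy carry opposite values. Together they occupy the whole current layer, if there is one. This includes the final layer, since one of the two values matches the echo. Their contribution is therefore independent of the bit.

So $U(w)$ is determined by $v$ and by the list of the $\rho$-outputs of at most $k$ preceding blocks. Adding the empty play and the non-plays, the number of uncertainty sets is at most
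$$2+(2^{B+1}-2)\sum_{i=0}^k2^{pi}\le2^{B+2}\,2^{pk}.$$
Each set gives at most $n$ states of $\mathbf H$.

(b) The spine state gives the length of the incomplete block, and the recorders give its bits. Suppose the next position is position $t$ of the block and lies in $\rho'$. Layer $kB+t-1$ of the corresponding delay line is occupied exactly when $w$ has at least $k$ complete blocks. This line has no decoy. So in that case exactly one state of the layer is occupied, and it holds the prescribed bit. $\square$

### D. Solutions from strategies

A *strategy* $f$ assigns a bit to every play at which the supervisor writes next. Let $W_f$ be the set of plays in which the supervisor always follows $f$. Call $f$ *valid* if all plays in $W_f$ are valid.

**Lemma 3.** The instance always has a solution. In case (Y), some pruning marks a solution.

*Proof.* For a valid strategy $f$, put
$$T_f=\{s\in L(\mathbf G)\mid s\text{ is $\tau$-free},\ Ps\in W_f\},\qquad S_f=T_f\cap L_m(\mathbf G).$$
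The language $T_f$ is nonempty and prefix-closed. By Lemma 1(c) it lies in $\overline K$, so $S_f\subseteq K$. A string of $T_f$ that ends at an unmarked state is on the spine, and extends in $T_f$ to the next block boundary. Hence $\overline{S_f}=T_f$.

For $s\in T_f$ and $s\sigma\in L(\mathbf G)$, we have
$$s\sigma\in T_f\iff\sigma\in\Sigma_u\ \text{ or }\ \sigma=c_{f(Ps)}, \tag{5}$$
where the second alternative applies only when the supervisor writes next. So $S_f$ is controllable. The right side of (5) depends only on $Ps$ and $\sigma$, which gives (1) with $C=S_f$. Condition (2) holds because $S_f=\overline{S_f}\cap L_m(\mathbf G)$. Thus $S_f$ is a solution.

A valid strategy always exists. It writes zeros as answers, evaluates the circuit, and copies each prescribed echo bit from the play so far.

In case (Y), take a $\pi$ accepted for all $\rho$, and let $f$ act as follows in each block.

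1. Write $b_0=\pi[\rho_0]$ and $b_1=\pi[\rho_1]$.
2. Fill the computation and output fields by evaluating the circuit.
3. Write each bit of $\rho'$ as prescribed, or $0$ if nothing is prescribed.
4. Write $b'=\pi[\rho']$.

The answers are always good. By (3), every output then has the form $(\rho,\pi[\rho])$, so $f$ is valid.

By Lemma 2(b), $f(w)$ depends only on $U(w)$. Delete from $\mathbf H$ all $\tau$-transitions. For every play $w$ at which the supervisor writes next, also delete the $c_{1-f(w)}$-transitions at all states $(y,U(w))$. By (5), the resulting pruning marks $S_f$. $\square$

### E. The size of arbitrary solutions

**Lemma 4.** In case (N), every generator marking a solution has at least $(3/2)^k\,2^{pk}$ states.

*Proof.* Let $S$ be a solution, and put $W=\overline S\cap\Sigma_o^*$. Strings of $W$ stay on the spine, so $W$ is a nonempty prefix-closed set of plays.

*Step 1: plays in $W$ can always be continued.* Let $w\in W$. If the plant writes next, both $wu_0$ and $wu_1$ lie in $W$ by controllability. If the supervisor writes next, then $w$ reaches an unmarked spine state, so $w\sigma\in\overline S$ for some $\sigma$. The event $\beta$ is undefined there, and $\tau$ is excluded by Lemma 1(b). Hence $wc_0$ or $wc_1$ lies in $W$.

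*Step 2: plays in $W$ are valid.* We show by induction on length that every $\tau$-free string of $L(\mathbf G)$ with projection in $W$ lies in $\overline S$. This holds for the empty string. Let $s\sigma$ be such a string, so that $s\in\overline S$ by induction.

If $\sigma=\beta$, controllability gives $s\sigma\in\overline S$. Otherwise $\sigma$ is observable and $(Ps)\sigma\in W\subseteq\overline S$. Then (1), applied to the strings $Ps$ and $s$, gives $s\sigma\in\overline S$.

No string of $\overline S$ reaches $\bot$. Validity now follows from Lemma 1(c).

*Step 3: many outputs are possible in each block.* Let $h\in W$ consist of complete blocks. Let $O_h$ be the set of outputs $(\rho,b)$ of the blocks $v$ with $hv\in W$. We claim that
$$|O_h|\ge\tfrac32\,2^p. \tag{6}$$

By Step 1, for every pair $(\rho_0,\rho_1)$ we can fix answers $(b_0,b_1)$ such that $h\rho_0\rho_1b_0b_1\in W$. Every selection $(j,e)$ can follow, and the block can then be completed within $W$. By Step 2,
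$$F(\rho_0,\rho_1,b_0,b_1,j,e)\in O_h\qquad\text{for all }j,e. \tag{7}$$
In particular, every $\rho$ occurs in $O_h$. Let $Z$ be the set of those $\rho$ that occur with exactly one $b$, and call that value $a(\rho)$.

Take $\rho_0,\rho_1\in Z$, possibly equal. If their fixed answers were not good, then (3) and (7) would put both $(\rho_0,0^q)$ and $(\rho_0,1^q)$ in $O_h$. So the answers are good. Taking $j=0$ and $j=1$ in (7) gives $b_0=a(\rho_0)$ and $b_1=a(\rho_1)$.

Thus the pairs $(\rho,a(\rho))$ with $\rho\in Z$ are all accepted, and they never assign different bits to one address. There is therefore a single $\pi$ with $\pi[\rho]=a(\rho)$ for all $\rho\in Z$. By (N), $|Z|\le2^{p-1}$. Hence $|O_h|\ge2\cdot2^p-|Z|$, which proves (6).

*Step 4: counting states.* The plays of $W$ consisting of $i$ complete blocks have at least $(\frac32 2^p)^i$ different output sequences. This follows by induction: choose one play for each sequence of length $i$, and apply (6) to it.

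Now let $h,h'\in W$ consist of $k$ complete blocks each and have different output sequences. By Step 1, $hv\in W$ for some string $v$ of $k$ further blocks. By Step 2, the echo fields of $v$ spell the outputs of $h$. So $h'v$ is invalid, and $h'v\notin\overline S$. Hence $h$ and $h'$ reach different states in every generator marking $S$. $\square$

### F. Proof of the theorem and its consequences

*Proof of Theorem 1.* Put $M=100B^2$, $d=\lceil2/\varepsilon\rceil\ge3$, and $k=M^d$. For fixed $\varepsilon$, the instance can be built in time polynomial in $|x|$. Lemmas 1(a) and 3 give statement (a) and the listed properties of the instance.

Let $x\notin X$, and let $\mathbf R$ mark a solution. Lemmas 2(a) and 4 give
$$\frac{|\mathbf R|}{|\mathbf H|}\ge\frac{(3/2)^k}{n\,2^{B+2}}. \tag{8}$$
By (4), $n\le kM$. Since $k\ge M^3\ge10^6$, we have $\log_2n\le2\log_2k\le k/10$ and $B+2\le M\le k/10$. The binary logarithm of the right side of (8) therefore exceeds $k/2-k/5=3k/10$. On the other hand,
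$$n^{1-\varepsilon}\le M^{(d+1)(1-\varepsilon)}\le M^{d-1}\le k/100 .$$
This proves (b). $\square$

In case (b) no pruning marks a solution, because a pruning has at most $|\mathbf H|$ states. Together with Proposition 1, this gives:

**Corollary 1.** The pruning problem is NEXPTIME-complete.

The gap also constrains algorithms that are free to leave the normal automaton.

**Corollary 2.** Fix $0<\varepsilon<1$, and assume $\mathrm{EXPTIME}\ne\mathrm{NEXPTIME}$. No deterministic algorithm running in time $2^{\mathrm{poly}(\text{input size})}$ does either of the following.

(a) Whenever some pruning marks a solution, it returns a generator of a solution with at most $2^{n^{1-\varepsilon}}|\mathbf H|$ states.

(b) Whenever a solution exists, it returns a generator of a solution whose state size is within a factor $2^{n^{1-\varepsilon}}$ of the minimum over all solutions.

*Proof.* An algorithm for (b) is also one for (a). Given an algorithm for (a) and $X\in\mathrm{NEXPTIME}$, run the algorithm, within its time bound, on the instance built from $x$. Accept if its output marks a solution and has fewer than $(3/2)^k2^{pk}$ states. By Proposition 1, this takes exponential time.

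The estimates in the proof of Theorem 1 show that this threshold exceeds $2^{n^{1-\varepsilon}}|\mathbf H|$ for every $x$. So every $x\in X$ is accepted. By Lemma 4, no $x\notin X$ is accepted. Hence $X\in\mathrm{EXPTIME}$. $\square$

Finally, the construction gives a size separation that needs no complexity assumption.

**Corollary 3.** There is a family of solvable instances, with $n\to\infty$, in which every generator of a solution has at least $2^{\Omega(n)}|\mathbf H|$ states.

*Proof.* Take $p=q=1$ and a verifier that always rejects, and let $k$ grow. Then (N) holds and $B$ is constant. Apply Lemma 3, (4) and (8). $\square$

## IV. Relative Observability under the Observer Property

It is concluded in [1, Sec. III-D] that $\sup\mathcal O(K)$ is computable in polynomial time, normalization included, whenever $P$ is an $L_m(\mathbf K)$-observer. The next example shows that the output can be too large for this. We refer to the arXiv version of [1]. The journal version has a correction [18], whose text we have not compared.

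**Proposition 3.** For every $n\ge4$ there is an instance with a one-state plant, three events, and an $n$-state generator of a prefix-closed $K$, such that $P$ is an $L_m(\mathbf K)$-observer and every generator of $\sup\mathcal O(K)$ has at least $2^{n-3}$ states.

*Proof.* Let $m=n-3$, $\Sigma=\{a,b,\tau\}$, $\Sigma_o=\{a,b\}$, and $L_m(\mathbf G)=\Sigma^*$. The generator $\mathbf K$ has initial state $y_0$, all states marked, and the following transitions.

| State | $a$ | $b$ | $\tau$ |
|---|---|---|---|
| $y_0$ | $y_0$ | $y_0$ | $y'$ |
| $y'$ | $y_1$ | $y_0$ | $y'$ |
| $y_i$, $1\le i<m$ | $y_{i+1}$ | $y_{i+1}$ | $y_i$ |
| $y_m$ | $y_{m+1}$ | $y_0$ | $y_m$ |
| $y_{m+1}$ | $y_0$ | $y_0$ | undefined |

Every word of $\{a,b\}^*$ is accepted from every state, so $P$ is an observer. Let $A\subseteq\{a,b\}^*$ consist of the words with no two occurrences of $a$ exactly $m$ positions apart. We claim that $\sup\mathcal O(K)=P^{-1}A$.

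A string with projection in $A$ never visits $y_{m+1}$, so $P^{-1}A\subseteq K$. This language is prefix-closed, and membership in it depends only on the projection. It therefore satisfies (1) and (2) with $C=K$.

Conversely, let $S\subseteq K$ be $\overline K$-observable, and suppose $s\in S$ has $Ps\notin A$. Write $Ps=wv$, where $w$ ends with the second $a$ of a forbidden pair. The string $w\tau v$ lies in $K$ and has the same projection as $s$. By (2) it lies in $S$, so $w\tau\in\overline S$. Some $s'\in\overline K$ with $Ps'=w$ reaches $y_{m+1}$. By (1), $s'\tau\in\overline S\subseteq\overline K$, which is false. This proves the claim.

Now take distinct $w,w'\in\{a,b\}^m$, say with $w_i=a$ and $w'_i=b$. Then $wb^{i-1}a\notin A$, while $w'b^{i-1}a\in A$. All $2^m$ words of length $m$ lie in $A$, so they reach distinct states in every generator of $P^{-1}A$. $\square$

The step that fails in [1] is its Lemma 3. Under the observer property, the *minimal* generator of $PK$ has at most $n$ states [19], and here it has one. The subset construction used for normalization need not be minimal, and here it has at least $2^m$ states.

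## V. Conclusions

Deciding whether the normal automaton contains a nonempty controllable and observable behavior is NEXPTIME-complete. Unless EXPTIME = NEXPTIME, no exponential-time improvement of the relative observability algorithm can find such a behavior whenever one is present. This remains true if the algorithm may return any solution up to $2^{n^{1-\varepsilon}}$ times larger than the normal automaton. The observer property does not remove this barrier, and it does not make the supremal relatively observable sublanguage small.

Our hardness proof uses the nonblocking requirement, and its specifications are not prefix-closed. We also leave open whether the gap in Theorem 1 can be raised to $2^{cn}$ for some $c>0$, the order attained in Corollary 3.

## References

[1] K. Cai, R. Zhang, and W. M. Wonham, "Relative observability of discrete-event systems and its supremal sublanguages," *IEEE Trans. Autom. Control*, vol. 60, 2015. arXiv:1306.2422.

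[2] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Inform. Sci.*, vol. 44, 1988.

[3] R. Cieslak, C. Desclaux, A. S. Fawaz, and P. Varaiya, "Supervisory control of discrete-event processes with partial observations," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[4] H. Cho and S. I. Marcus, "On supremal languages of classes of sublanguages that arise in supervisor synthesis problems with partial observation," *Math. Control Signals Syst.*, vol. 2, 1989.

[5] S. Takai and T. Ushio, "Effective computation of an $L_m(G)$-closed, controllable, and observable sublanguage arising in supervisory control," *Syst. Control Lett.*, vol. 49, 2003.

[6] M. V. S. Alves, L. K. Carvalho, and J. C. Basilio, "New algorithms for verification of relative observability and computation of supremal relatively observable sublanguage," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] K. Cai, R. Zhang, and W. M. Wonham, "Characterizations and effective computation of supremal relatively observable sublanguages," *Discrete Event Dyn. Syst.*, vol. 28, 2018. arXiv:1609.02251.

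[8] X. Yin and S. Lafortune, "Synthesis of maximally permissive supervisors for partially-observed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[9] J. N. Tsitsiklis, "On the control of discrete-event dynamical systems," *Math. Control Signals Syst.*, vol. 2, 1989.

[10] R. Su and W. M. Wonham, "Supervisor reduction for discrete-event systems," *Discrete Event Dyn. Syst.*, vol. 14, 2004.

[11] G. Jirásková and T. Masopust, "On properties and state complexity of deterministic state-partition automata," in *Proc. IFIP TCS*, 2012.

[12] M. L. Littman, "Memoryless policies: Theoretical limitations and practical results," in *Proc. Simulation of Adaptive Behavior*, 1994.

[13] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender, "Complexity of finite-horizon Markov decision process problems," *J. ACM*, vol. 47, 2000.

[14] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, 2002.

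[15] L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Comput. Complexity*, vol. 1, 1991.

[16] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge Univ. Press, 2009.

[17] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, 1996.

[18] K. Cai, R. Zhang, and W. M. Wonham, "Correction to 'Relative observability of discrete-event systems and its supremal sublanguages'," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[19] K. C. Wong, "On the complexity of projections of discrete-event systems," in *Proc. WODES*, 1998.
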